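# The Strong Facets of the Traveling Salesman Polytope

Claude

*Autonomous unpublished manuscript*

> Whenever you have to do with a structure-endowed entity Σ, try to determine its group of automorphisms.
>
> Hermann Weyl (1885–1955)

**Abstract.** Centroid distance (CD) and extreme point ratio (EPR) are indicators for the strength of a facet. For the traveling salesman polytope $\mathrm{TSP}(n)$ they have been evaluated on a few known facet classes. We describe all facets, known or not, that either indicator rates as strong.

A family of facets has bounded CD if and only if the cities of each facet fall into a bounded number of interchangeable classes. Consequently, for every $D$, a single finite list of templates describes $\mathrm{TSP}(n)$ within distance $D$ of its centroid for all $n$. The facets with CD at most $D$ can all be separated in polynomial time, and we determine their EPR up to a polynomial factor. For large $n$, every facet with EPR at least $n^{-k}$ is defined by an inequality on $O(k\log k)$ cities.

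**Keywords:** Traveling salesman problem · Polyhedral combinatorics · Centroid distance · Extreme point ratio · Separation

**Mathematics Subject Classification (2020):** 90C27 · 90C57 · 52B12 · 05C45

## 1 Introduction

An indicator of strength should tell us which inequalities are worth looking for. Evaluating it on familiar inequalities does only part of this job, because something much stronger might lie among the facets that nobody has found. The concern is real for the traveling salesman polytope, which has no tractable complete description unless NP = co-NP [13].

The strength of TSP facets has been measured in at least three ways:

1. By the worst-case improvement over the subtour bound (Goemans [10]).
2. By the number of incident tours (Naddef and Rinaldi [16]). Dividing by the number of all tours gives EPR.
3. By the distance CD from the centroid, studied by Queyranne (see [18]).

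Warme [18] began the systematic study of EPR and CD. He gives both for the non-negativity and subtour inequalities, and a weak form of CD for 3-toothed combs. He asks how different facet classes rank against each other, and how far the two indicators can disagree.

The results of [10, 16, 18] treat one known class at a time. The closest earlier result about all facets is due to Barvinok and Blekherman [2]. They found the largest ball inscribed in $\mathrm{TSP}(n)$. Its radius is about $2/n$ and it touches the non-negativity facets, so no facet has smaller CD. We know of no earlier description of the facets within a constant distance of the centroid, which is where the subtours lie.

Work on separation also proceeds by class. Carr [4] separates in polynomial time the inequalities obtained by node lifting from a bounded number of cities. Finet and Drouin-Touchette [9] show that separating combs with an unrestricted number of teeth is NP-hard.

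We prove the following:

- A structural characterization of the facets of bounded CD.
- A finite description of $\mathrm{TSP}(n)$ in every ball of fixed radius about the centroid.
- Polynomial-time separation of all facets of bounded CD.
- An inequality between EPR and CD for every facet, and an estimate of EPR for every facet of bounded CD.
- A description of the facets of inverse-polynomial EPR, and the top three classes in the EPR ranking.

Three ideas in the main proof come from the theory of Hamilton cycles. These are the closure principle of Bondy and Chvátal [3], the shifted walks of Kelly, Kühn and Osthus [14], and the robust components of Kühn, Lo, Osthus and Staden [15]. Those works concern unweighted graphs. Here the costs are arbitrary real numbers, the fractional point can have entries at many scales, and we need exact equalities between coefficients.

Section 2 fixes notation and Section 3 states the results. Section 4 develops operations on tours, which Section 5 uses to prove the structure theorem. Sections 6 and 7 derive the results for CD and EPR. Section 8 shows that weak CD behaves differently. Sections 9 and 10 give open problems and conclusions.

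## 2 Notation and Definitions

**Tours and Facets:** Let $V$ be a set of $n\ge5$ cities. $\mathrm{TSP}(n)$ is the convex hull of the incidence vectors of the tours on $V$. A tour is *tight* for a facet $F$ if it lies in $F$. The *subtour polytope* is given by $x\ge0$, the degree equations $x(\delta(v))=2$, and $x(\delta(S))\ge2$ for $\emptyset\ne S\subsetneq V$. Every coordinate of the centroid $C$ equals $2/(n-1)$, so the degree equations imply
$$\|x-C\|^2=\|x\|^2-\frac{2n}{n-1}.\tag{2.1}$$

**Indicators:** $\mathrm{EPR}(F)$ is the fraction of tours that are tight for $F$. We put $\mathrm{CD}(F)=\min_{x\in F}\|x-C\|$, which is the *normal* CD of [18].

**Twins:** Two cities are *twins* for $F$ if exchanging them maps $F$ onto itself. This is an equivalence relation, and $t(F)$ denotes its number of classes. A subtour facet has two classes, and a 3-toothed comb has at most eight.

**Templates:** A *template* is a symmetric integer $t\times t$ matrix $(a_{ij})$. Its *blow-up* on a partition $V_1,\dots,V_t$ of $V$ is the inequality $a\cdot x\ge b$ in which every edge between $V_i$ and $V_j$ has coefficient $a_{ij}$, and $b$ is the minimum of $a\cdot x$ over tours.

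**Arcs and Covers:** Each city has two *ends*, a *tail* and a *head*. The *arc* $(u,v)$ joins the tail of $u$ to the head of $v$. Loops $(v,v)$ are allowed. A *cover* is a set of arcs using every end exactly once, that is, a permutation of $V$. A *directed tour* is a cover with one cycle.

**Block Systems:** A *block system* consists of *blocks* $(A_1,B_1),\dots,(A_m,B_m)$, where the $A_i$ are disjoint sets of tails and the $B_i$ are disjoint sets of heads. An arc from $A_i$ to $B_j$ has *type* $(i,j)$. It is *internal* if $i=j$. All other arcs, including those with an end in no block, are *external*. We sometimes identify $A_i$ or $B_i$ with its set of cities.

## 3 Summary of Results

The main theorem says that CD measures how much symmetry a facet has.

**Theorem 3.1.** *For every $D$ there is a number $\varphi(D)$, independent of $n$, such that every facet $F$ of $\mathrm{TSP}(n)$ with $\mathrm{CD}(F)\le D$ has $t(F)\le\varphi(D)$. Conversely, every facet satisfies $\mathrm{CD}(F)^2<2(t(F)-1)$.*

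The converse is sharp for $t=2$, because subtours on $n/2$ cities have $\mathrm{CD}^2\to2$ [18].

**Theorem 3.2.** *For every $D$ there is a finite list of templates such that, for all $n$, every facet with CD at most $D$ is defined by a blow-up of a listed template. A solution of the degree equations within distance $D$ of $C$ lies in $\mathrm{TSP}(n)$ if and only if it satisfies all these blow-ups.*

**Theorem 3.3.** *Fix $D$. Given a rational point of the subtour polytope, one can list in polynomial time a set of violated valid inequalities that includes every violated facet with CD at most $D$. In particular, membership in $\mathrm{TSP}(n)$ is decidable in polynomial time for points within distance $D$ of $C$.*

The next two theorems relate the indicators.

**Theorem 3.4.** *For $n\ge \mathrm e^7$, every facet satisfies $\mathrm{EPR}(F)\le n^7(\mathrm e^7/n)^{\mathrm{CD}(F)^2}$.*

**Theorem 3.5.** *If $\mathrm{CD}(F)\le D$ and the twin classes have sizes $n_1,\dots,n_t$, then*
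$$\frac{n_1!\cdots n_t!}{n!}\ \le\ \mathrm{EPR}(F)\ \le\ n^{O_D(1)}\,\frac{n_1!\cdots n_t!}{n!}.$$

Thus inverse-polynomial EPR forces bounded CD. A facet of bounded CD has inverse-polynomial EPR exactly when one twin class contains all but boundedly many cities. Theorem 3.5 covers the 3-toothed combs, for which a closed form is left open in [18].

**Theorem 3.6.** *Fix an integer $k\ge1$ and let $n$ be sufficiently large. Every facet with $\mathrm{EPR}(F)\ge n^{-k}$, other than a non-negativity facet, is defined by an inequality $p\cdot x\le b$ with $p\ge0$ whose support meets at most*
$$2k\,\bigl(2+\log_{3/2}(4k)\bigr)$$
*cities. Up to relabeling, these inequalities can be taken from a finite list independent of $n$. Each has $\mathrm{EPR}=(\alpha+O(1/n))\,n^{-j}$ for positive integers $\alpha$ and $j\le k$.*

**Corollary 3.7.** *For large $n$, the EPR ranking of all facets begins as follows.*

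| Facet class | EPR |
|---|---|
| Non-negativity | $(n-3)/(n-1)$ |
| Subtours on two cities | $2/(n-1)$ |
| Subtours on three cities | $6/((n-1)(n-2))$ |
| Every other facet | $O(n^{-3})$ |

Our bound $\varphi$ is enormous, and the algorithm of Theorem 3.3 is not practical.

## 4 Operations on Tours

Throughout Sections 4 and 5, $F$ is a facet defined by $a\cdot x\ge b$ and is not a non-negativity facet. We fix $x\in F$ and a positive integer $K$ with $\|x\|^2\le2K$. Block systems have at most $m_0=2K$ blocks. Implied constants, and the constants $\kappa_i$, depend only on $K$.

By duality for the assignment problem, there are numbers $\lambda_u,\lambda'_v$ and a cover $M$ without loops such that the *cost*
$$c(u,v)=a_{uv}-\lambda_u-\lambda'_v\qquad(u\ne v)$$
is non-negative and vanishes on $M$. We give loops cost zero. The directed tours of minimum cost, called *optimal*, are the orientations of the tight tours. Since $F$ is not a non-negativity facet, **every non-loop arc lies in an optimal tour**.

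The *mass* of an arc is $P(u,v)=x_{uv}/2$, with $P(v,v)=0$. The matrix $P$ is doubly stochastic, and it gives the arc probabilities of some random optimal tour. Put $\rho(v)=\sum_wP(v,w)^2$. Then $\sum_v\rho(v)\le K$, so by Cauchy–Schwarz
$$\text{any $z$ arcs have total mass at most }\sqrt{Kz}.\tag{4.1}$$

A block system is *free* if all its internal arcs have cost zero. Its *defect* is the mass of its external arcs. We always write $r$ for the defect plus one.

### 4.1 Balancing and Merging

Weighted arcs that have types define a weighted digraph on the blocks. Its *imbalance* is the sum over blocks of the absolute difference between in-weight and out-weight.

**Lemma 4.1.** *If the imbalance is $z$, it can be made zero by deleting weight at most $mz$, integrally if the weights are integers. If the digraph is acyclic, its total weight is at most $mz$. Under any doubly stochastic weighting, the arcs without a type weigh at most $2r$, and the other arcs have imbalance at most $4r$.*

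**Proof.** Decompose the weighting into cycles and into paths of total weight $z/2$. Each path has at most $m$ arcs, which gives the first two claims. For the last, fewer than $r$ tails and fewer than $r$ heads lie outside the blocks, and $\sum_i\bigl||A_i|-|B_i|\bigr|\le2r$. ∎

**Lemma 4.2.** *Let some arcs of a cover be divided into groups. Call two cycles adjacent if they contain arcs of the same group. If this connects all the cycles, then exchanging heads within groups produces a directed tour. The number of exchanges is one less than the number of cycles.*

**Proof.** Exchanging the heads of two arcs on different cycles merges those cycles and preserves the hypothesis. ∎

### 4.2 Relinking

Let $X_1,\dots,X_k$ be disjoint sets of at least $10k$ arcs each of a directed tour $\sigma$, indexed modulo $k$. A *step* is an arc from the tail of a member of some $X_i$ to the head of a member of $X_{i+1}$.

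**Lemma 4.3.** *(a) Some directed tour is obtained from $\sigma$ by replacing two arcs of each $X_i$ with steps.*

*(b) Let $e=(u,w)$ be an arc of $\sigma$ in no $X_i$, and let $1\le j\le k$. Some directed tour consists of arcs of $\sigma-e$, at most $6k$ steps, one arc from $u$ to a head of $X_1$, and one arc from a tail of $X_j$ to $w$.*

**Proof.** We prove (b). Halve every set and go around the sequence twice. This gives $k'=2k$ sets of size at least $2k'+1$, and now $j<k'$.

Scan $\sigma$, starting after $e$. As soon as three members of one unserved set have been met since the last selection, select them and call that set served. Each selection passes over at most two members of every other unserved set. So all sets get served, and the selected triples lie in disjoint intervals of $\sigma-e$.

Delete $e$, three selected arcs of $X_i$ for $i\le j$, and two for $i>j$. Junction $i$ consists of the freed tails of $X_i$ and the freed heads of $X_{i+1}$. Add $u$ to junction $k'$ and $w$ to junction $j$. Each junction has equally many tails and heads. Match them arbitrarily, and let the new arcs of each junction form a group.

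The part of $\sigma$ between two consecutive deleted arcs of $X_i$ connects group $i-1$ with group $i$. Hence Lemma 4.2 applies. Part (a) is the same argument with no halving and two deletions per set. ∎

**Lemma 4.4.** *For a free system, every non-loop arc $e$ lies in an optimal tour with at most $\kappa_0r$ external arcs.*

**Proof.** Take an optimal tour through $e$ with the fewest external arcs. Consider the external types that occur in it more than $10m$ times. Suppose they contain a directed cycle. Apply Lemma 4.3(a) to the arcs other than $e$ of these types, taken in reverse cyclic order. All steps are internal, so the cost does not rise and the number of external arcs falls. This is a contradiction.

The frequent types are therefore acyclic. Their imbalance is at most $4r+20m^3$, and Lemma 4.1 finishes the proof. ∎

### 4.3 Relocating an Arc

A city is *plain* in a directed tour if both of its arcs are internal.

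**Lemma 4.5.** *For every directed tour $\tau$ one can reserve at most $3m^2$ cities so that the following holds. Let $(u,w)$ be an external arc of $\tau$, and let $(u',w')$ be a non-loop arc. Suppose that $u'=u$, or that $u'$ is plain, unreserved and in the same $A_i$ as $u$. Suppose likewise that $w'=w$, or that $w'$ is plain, unreserved and in the same $B_j$ as $w$.*

*Then some directed tour has the external arcs of $\tau$ with $(u,w)$ replaced by $(u',w')$, and has at most seven arcs outside $\tau$.*

**Proof.** For each ordered pair of blocks that occurs on the two arcs of a plain city, reserve one such city and its two neighbors. Write $v^-$ and $v^+$ for the predecessor and successor of $v$ in $\tau$.

Suppose both ends move. Replace
$$(u,w),\ (u',u'^+),\ (w'^-,w')\qquad\text{by}\qquad(u',w'),\ (u,u'^+),\ (w'^-,w),$$
and group the internal arcs by block. The last two new arcs are internal, in blocks $i$ and $j$. The first lies between the old internal arcs entering $u'$ and leaving $w'$. The arcs at the chosen cities are untouched, and they connect the blocks of these two old arcs with blocks $i$ and $j$ respectively.

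Every cycle contains a new arc, so Lemma 4.2 applies with at most two exchanges. If only one end moves, replace two arcs in the same way. ∎

### 4.4 Rounding

The next lemma finds a tour that behaves almost like $\frac14M+\frac34P$. Its error depends on $r$ and not on $n$.

**Lemma 4.6.** *Take a free system, and let $f$ be a function from arcs to $[0,1]$ that vanishes wherever $c$ does. Then some directed tour $\tau$ has*
$$f(\tau)\le\tfrac34\,f\cdot P+O(r^{3/4}).$$

**Proof.** By Lemma 4.1 there is a set $M_0\subseteq M$ of $O(r)$ arcs such that the other arcs of $M$ have types and are balanced. So $M_0$ uses every end outside the blocks, and in block $i$ it misses the same number $z_i$ of tails and of heads.

Measure distance between cities in the undirected graph of $M_0$. Let $N$ be the restriction of $P$ to external arcs joining cities at distance at least three. By (4.1), this omits external mass $O(\sqrt r)$.

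*A random fractional cover.* Put $q=\lceil r^{1/4}\rceil+1$. Label every city independently with a uniform bit and a uniform color in $\mathbb Z_q$. Let $M'$ consist of the arcs of $M_0$ leading from bit 0 to bit 1. No two of these share a city. Recolor the head city of each with the color of its tail city. The status and final color of a city depend only on labels within distance one.

An end is *open* if $M'$ does not use it. End $v$ is open with probability $p_v=3/4$ if $M_0$ uses it, and $p_v=1$ otherwise. Put
$$Y(u,v)=\frac{3q\,N(u,v)}{4p_up_v}$$
if both ends are open and the color of $v$ is that of $u$ plus one. Otherwise put $Y(u,v)=0$. Then $\mathbb EY=\frac34N$.

*Overloads.* Condition on the labels within distance one of an end $u$, with $u$ open. Its load under $Y$ has mean at most $3/(4p_u)$. The variance is $O(q^2\rho(u))$, because each summand is independent of all but four others.

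For the $O(r)$ ends with $p_u=3/4$, the expected excess of the load over 1 is at most the standard deviation. For the other ends it is at most the variance, since $z-\frac14\le z^2$. So we can trim $Y$ by expected total weight $O(q\sqrt r+q^2)=O(r^{3/4})$ to make $M'+Y$ doubly substochastic.

*Filling the blocks.* Before trimming, the unused capacities of $A_i$ and of $B_i$ each have mean at least $\frac14z_i+\frac34P(A_i,B_i)$. Changing one label changes them by at most $O(q)$ times the weight of $N+M_0$ at cities within distance one. These bounds are each $O(q)$ and sum to $O(qr)$. By the Efron–Stein inequality [6], the variances are $O(q^2r)$.

After trimming, put as much weight as possible on internal arcs. The expected total weight is now at least
$$\tfrac14|M_0|+\tfrac34\sum_{u,v} N(u,v)+\sum_i\Bigl(\tfrac14z_i+\tfrac34P(A_i,B_i)\Bigr)-O(r^{3/4})=n-O(r^{3/4}).$$
Complete the weighting arbitrarily to a doubly stochastic matrix $R$.

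*Extracting a tour.* Let $g=0$ on internal arcs and on $M'$. On the support of $Y$ let $g=f$, plus one if the color passes from $q-1$ to $0$. Let $g=2$ elsewhere. Then
$$\mathbb E\,g\cdot R\le\tfrac34f\cdot P+r/q+O(r^{3/4}).$$
By Birkhoff's theorem, for some labeling there is a cover $\pi$ with $g(\pi)$ at most this bound.

We have $g\ge f$ everywhere. Since colors cannot increase forever, each cycle of $\pi$ without an internal arc contains an arc with $g\ge f+1$. Merge cycles within blocks until at most $m$ of them contain internal arcs. Now delete an arc from every cycle and join the paths. The resulting tour has $f(\tau)\le g(\pi)+m$. ∎

### 4.5 Transplanting

**Lemma 4.7.** *There is $\kappa_1\ge1$ with the following property. Take any block system, free or not. Let $c'$ be obtained from $c$ by subtracting a number at each end, and let $\Delta\ge0$ bound $c'$ from above on the non-loop internal arcs. Let $\sigma$ be optimal, let $\Sigma\subseteq\sigma$ contain its external arcs, and let $J$ be any directed tour with $k\ge1$ arcs deleted. Then*
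$$c'(\sigma\setminus\Sigma)\le\sum_{e\in J}\max(c'(e),0)+\kappa_1\Delta(|\Sigma|+k).$$

**Proof.** Assume $\Sigma\ne\sigma$, and put $z=|\Sigma|+k$. Enlarge $\Sigma$ to $\Sigma'$ by adding the arcs of $\sigma$ adjacent to $\Sigma$. For each pair of blocks that occurs on consecutive arcs of $\sigma\setminus\Sigma$, also add one such pair of arcs. Then $|\Sigma'|=O(z)$. The ends not used by $\Sigma'$ all lie in blocks, with equally many tails and heads in each block.

Delete from $J$ the arcs sharing an end with $\Sigma'$. What remains uses all but $O(z)$ of the other ends. By Lemma 4.1, deleting $O(z)$ more arcs leaves a balanced set $J'$. So $\Sigma'\cup J'$ extends to a cover by $O(z)$ internal arcs. Call these arcs and those of $\Sigma'\setminus\Sigma$ *auxiliary*, and group them by block.

Every cycle has an auxiliary arc, because $J'$ is acyclic and every run of arcs of $\Sigma$ is followed by an auxiliary arc. Blocks that $\sigma\setminus\Sigma$ visits in succession are connected by $\Sigma'$. Lemma 4.2 therefore gives a directed tour consisting of $\Sigma$, $J'$ and $O(z)$ internal arcs. Comparing it with $\sigma$, which is also optimal for $c'$, proves the lemma. ∎

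## 5 Structure of Facets Near the Centroid

For $i\ne j$, let $g_{ij}$ be the largest cost of an arc of type $(i,j)$.

**Theorem 5.1.** *There are a free system of defect $O(1)$ and a set $Z$ of $O(1)$ cities such that:*

*(a) every city outside $Z$ has both ends in blocks;*

*(b) each set $A_i\setminus Z$ lies in one twin class;*

*(c) for $i\ne j$, every non-loop arc of type $(i,j)$ that avoids $Z$ has cost $g_{ij}$;*

*(d) the types $(i,j)$ with $i\ne j$ and $g_{ij}=0$ form an acyclic digraph.*

Put $\Lambda=3\kappa_0+10m_0+1$. Among all free systems, including the empty one, **choose one minimizing $r\Lambda^m$**. Comparing it with the system that omits block $i$ gives
$$|A_i|,\ |B_i|\ \ge\ P(A_i,B_i)\ \ge\ (\Lambda-1)r.\tag{5.1}$$

The main task is to bound $r$. Sections 5.1–5.5 assume that $r$ is large and reach a contradiction. We first find new blocks of much smaller defect. By minimality they cannot be free, so their largest suitably shifted cost $\Delta$ is positive. Rounding shows that almost all mass lies on arcs far cheaper than $\Delta$. We then use those arcs to improve an optimal tour through an arc of shifted cost $\Delta$.

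We choose $\theta\le1/(160m_0)$ small in terms of $K$, then $\gamma_0$ small in terms of $K$ and $\theta$. In Sections 5.1–5.5, the constants $\kappa_i$ and those in $O(\cdot)$ and $\Omega(\cdot)$ do not depend on these or later choices. The later parameters $\gamma,L,\beta,d/r,\ell,s,\nu$ lie between positive bounds depending only on $K$. Constants in $O^*(\cdot)$ and $\Omega^*(\cdot)$ may depend on those bounds, and $r$ is large in terms of all of them.

### 5.1 Partition into Expanding Parts

Build a directed network $\Gamma$ whose nodes are the $2n$ ends and one *hub* $o_i$ for each block. The mass of an external arc is carried by a link from its tail to its head. The mass of an internal arc of block $i$ is carried from its tail to $o_i$, and from $o_i$ to its head. The links at each end have total weight one.

For a node set $X$, put $\operatorname{vol}X=r$ if $X$ contains a hub, and $\operatorname{vol}X=\min(|X|,r)$ otherwise.

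Call a city *$L$-heavy* if $\rho(v)>L/r$. The integral over $L>0$ of the number of $L$-heavy cities is at most $Kr$, whereas $\int^\infty dL/(L\ln L)$ diverges. So, given $\gamma_i$, there is $L_i\ge1/\gamma_i$, bounded in terms of $\gamma_i$ and $K$, for which the number of $L_i$-heavy cities is at most
$$d_i=\frac{\gamma_i^3\,r}{L_i\ln L_i}.$$
Put $\beta_i=\theta^3/L_i$ and $\gamma_{i+1}=\theta d_i/(m_0r)$. This defines the parameters for $0\le i<m_0$.

Start with all nodes in one part. When there are $p$ parts, put $i=m_0-p$. Split a part into $X$ and $X'$ if $\mu=\min(\operatorname{vol}X,\operatorname{vol}X')$ is at least $\beta_ir$ and the links between $X$ and $X'$, in both directions, weigh less than $\gamma_i\mu$.

Earlier splits cut total weight at most $m_0\gamma_{i+1}r=\theta d_i$. So each new part $U$ has boundary weight at most
$$\theta d_i+\gamma_i\mu\le2\gamma_i\mu\le(\operatorname{vol}U)/10.$$

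Let $U$ contain $z$ ends. Then $z\ge\operatorname{vol}U$. If $U$ contains a hub, this holds because the links at that hub weigh at least $2r$ by (5.1). The arcs with both ends in $U$ therefore have mass at least $0.45z$. There are at most $z^2/4$ of them, so they contribute at least $0.81$ to $\sum P(u,v)^2\le K$. Hence there are always fewer than $m_0$ parts, and the process stops.

Drop the index $i$ of the final stage. We have two properties:

- **(P1)** Links between different parts weigh at most $\theta d$ in total.
- **(P2)** If a part is divided into two sets whose smaller volume is $\mu\ge\beta r$, the links between them weigh at least $\gamma\mu$.

Call an end *good* if its city is not $L$-heavy and its arcs to other parts have mass at most $\theta/2$. At most $6d$ ends are not good. Any $z$ arcs at a good end have mass at most $\sqrt{zL/r}$. In particular,
$$\text{arcs of total mass at least $\theta/2$ at a good end number at least }40m_0\beta r.\tag{5.2}$$

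The good tails and good heads of each part form a *new block*. The words internal and external continue to refer to the old system.

### 5.2 Most Mass Is Cheap

For an end $v$, let $y(v)$ be the least number such that the arcs at $v$ of cost at most $y(v)$ have mass at least $\theta$. Let $H$ consist of the $\lceil d/\theta\rceil$ good ends with largest $y$, and let $y^*$ be the minimum of $y$ on $H$.

Put $h(v)=y(v)-y^*$ on $H$ and $h(v)=0$ elsewhere. Then $y(v)-h(v)\le y^*$ for every good end. Define
$$c'(u,v)=c(u,v)-h(u)-h(v),$$
and let $\Delta$ be the maximum of $c'$ on the non-loop arcs within new blocks.

If $\Delta\le0$, removing $H$ from the new blocks leaves a free system of defect $O(d/\theta)$. Since $d\le\gamma_0^3r$ and $r$ is large, this contradicts the minimality of $r\Lambda^m$. So $\Delta>0$.

Call a non-loop arc *regular* if it lies within a new block and has $c'\ge0$. At a good end, the arcs whose other end is in $H$ or is not good have mass $O(\sqrt{\gamma^3/\theta})\le\theta$. An arc with $c'<0$ has an end $v\in H$, and either its other end is in $H$ or its cost is below $y(v)$. Such arcs have mass at most $2\theta|H|\le4d$. So the irregular arcs have mass at most $11d$.

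Let $S$ be the sum of $P(e)c'(e)$ over the regular arcs.

**Lemma 5.2.** *We have $S\le\kappa_2d\Delta$ and $y^*\le\Delta/4$.*

**Proof.** Put $f=c'/(\kappa_1\Delta)$ on regular arcs. On irregular arcs put $f=1$ if $c>0$, and $f=0$ otherwise. Let $\tau$ be the tour given by Lemma 4.6 for the old system. Obtain $J$ from $\tau$ by deleting its irregular arcs of positive cost, or any one arc if there are none.

Apply Lemma 4.7 to the new blocks and to a random optimal tour $\sigma$ with arc probabilities $P$. Take $\Sigma$ to be the irregular arcs of $\sigma$. In expectation we get
$$S\le\kappa_1\Delta\,(f(\tau)+11d+1)\le\tfrac34S+O\bigl(\Delta(d+r^{3/4})\bigr).$$
Since $r^{3/4}\le d$ for large $r$, the first claim follows.

Each $v\in H$ has mass at least $1-\theta-\theta/2-\theta\ge1/2$ on arcs within its new block that cost at least $y(v)$ and have their other end outside $H$. These arcs have $c'\ge y^*$. So $|H|y^*/2\le S$, which gives $y^*\le2\kappa_2\theta\Delta\le\Delta/4$. ∎

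Let $e=(u,w)$ attain $\Delta$, and let $U$ be the part containing its ends. Then
$$c(e)=\Delta+h(u)+h(w)\ge y(u)+y(w)+\Delta/2.\tag{5.3}$$

Put $\ell=\lceil\kappa_3\gamma^{-1}\ln L\rceil$, where $\kappa_3$ is fixed in Lemma 5.4. Call a non-loop arc *cheap* if its cost is at most $\Delta/(30\ell)$. By Lemma 5.2, the arcs that are not cheap have mass at most
$$11d+|H|+30\ell\kappa_2d=O(\gamma^2r/L)\le\gamma\beta r/20.\tag{5.4}$$

### 5.3 The Exchange Digraph

By Lemma 4.4, take an optimal tour $\sigma$ through $e$ with at most $\kappa_0r$ external arcs. An arc of $\sigma$ is *deep* if it and both adjacent arcs are internal. Otherwise it is *ordinary*. There are at most $3\kappa_0r$ ordinary arcs.

Each ordinary arc forms a *cell* by itself. The deep arcs of block $i$ form one *big cell*, which has at least $10m_0r$ arcs by (5.1). A cell owns the ends of its arcs, and a big cell also owns its hub. For a set $\mathcal X$ of cells, let $\hat{\mathcal X}$ be the set of nodes they own. Equal weights enter and leave $\hat{\mathcal X}$ in $\Gamma$, because it has equally many tails and heads.

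Put $s=200\ell+3m_0^2$. For cells $\xi$ and $\eta$, write $\xi\to\eta$ if the following holds for every set of $s$ cities: some cheap arc leads from a tail of $\xi$ to a head of $\eta$, and each of its ends that lies in a big cell avoids those cities. For two ordinary cells this just says that the arc between them is cheap. Every big cell satisfies $\xi\to\xi$.

**Lemma 5.3.** *The links of $\Gamma$ from cells $\xi$ to other cells $\eta$ with $\xi\not\to\eta$ weigh at most $\gamma\beta r/10$ in total.*

**Proof.** No such link meets a hub, because internal arcs cost zero and big cells have more than $s+2$ arcs. The arcs that are not cheap are bounded by (5.4).

If exactly one of $\xi,\eta$ is big, at most $s$ cheap arcs lead from $\xi$ to $\eta$. There are $O(rs)$ such arcs in all, and their mass is $O^*(\sqrt r)$ by (4.1). If both cells are big, all the cheap arcs meet a set of $s$ cities, so their mass is at most $2s$. ∎

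Call an arc of $\sigma$ *typical* if its tail is good and has mass at least $1/2$ on cheap arcs. By (5.4), fewer than $\beta r$ arcs of $\sigma$ are not typical.

By (5.2), at least $40m_0\beta r$ heads in $U$ are joined from $u$ by an arc of cost at most $y(u)$. By the pigeonhole principle, there is a set $Q^+$ of $\lceil10\beta r\rceil$ arcs of $\sigma$ with such heads that satisfies:

- **(Q)** The set lies in one big cell, or it consists of typical ordinary arcs whose tails lie in one part.

In the same way, choose a set $Q^-$ of $\lceil10\beta r\rceil$ arcs of $\sigma$ satisfying (Q), whose tails lie in $U$ and are joined to $w$ at cost at most $y(w)$.

Let $\mathcal N$ be a set of $O(r)$ arcs of $\sigma$ containing $Q^+\cup Q^-$, all ordinary arcs, and at least $r$ arcs of each big cell. Make $\mathcal N$ a digraph by joining two members whenever their cells are related by $\to$.

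### 5.4 Growth of Reachable Sets

For a set $\mathcal X$ of cells, form $\mathcal X^+$ by adding every cell whose members in $\mathcal N$ have at least $\nu r$ in-neighbors in cells of $\mathcal X$. Here $\nu$ is small in terms of $\gamma\beta$. Call $\mathcal X$ *settled* if the quantity
$$\mu(\mathcal X)=\max_{U'\text{ a part}}\ \min\bigl(\operatorname{vol}(U'\cap\hat{\mathcal X}),\ \operatorname{vol}(U'\setminus\hat{\mathcal X})\bigr)$$
is less than $\beta r$.

**Lemma 5.4.** *From any $\mathcal X$, fewer than $\ell$ applications of $\mathcal X\mapsto\mathcal X^+$ reach a settled set.*

**Proof.** Suppose $\mu=\mu(\mathcal X)\ge\beta r$. By (P2), weight at least $\gamma\mu/2$ leaves $\hat{\mathcal X}$.

A cell outside $\mathcal X^+$ receives the relation $\to$ from no big cell of $\mathcal X$, and from fewer than $\nu r$ ordinary ones. By (4.1), the corresponding links weigh $O(\sqrt\nu\,r)+m\nu r\le\gamma\beta r/10$ in total. Together with Lemma 5.3, this shows that weight at least $\gamma\mu/4$ enters the cells of $\mathcal X^+\setminus\mathcal X$. So we gain a big cell or at least $\gamma\mu/4$ ordinary cells. The first happens at most $m$ times.

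Let $z$ be the number of ends of ordinary arcs in $\hat{\mathcal X}$, so that $z=O(r)$. In each part, $\hat{\mathcal X}$ contains all of these ends or none of them, up to an error $O(\mu)$. Thus $z$ is within $O(\mu)$ of a fixed set $T$ of at most $2^{m_0}$ subset sums. A round that gains no big cell therefore increases $z$ by
$$\Omega(\gamma)\cdot\max\bigl(\beta r,\operatorname{dist}(z,T)\bigr).$$
There are $O(1/\gamma)$ such rounds with $\operatorname{dist}(z,T)\le\beta r$, and $O(1/\gamma)$ for each dyadic range of larger distances. The total is $O(\gamma^{-1}\ln(1/\beta))=O(\gamma^{-1}\ln L)$. This fixes $\kappa_3$. ∎

Say that one member of $\mathcal N$ *reaches* another if, for some $1\le j\le\ell$, there are $\Omega^*(r^{j-1})$ walks of length $j$ from the first to the second.

**Lemma 5.5.** *Every member of $Q^+\cup Q^-$ reaches all but fewer than $\beta r$ members of $Q^+\cup Q^-$.*

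**Proof.** Let the member lie in $Q\in\{Q^+,Q^-\}$ and in cell $\xi$. Grow $\mathcal X_0=\{\eta:\xi\to\eta\}$ to a settled set $\mathcal X$ by Lemma 5.4.

Our member reaches every member of $\mathcal N$ in a cell of $\mathcal X$. This follows by induction on the rounds, since among $\nu r$ in-neighbors already reached, at least $\nu r/\ell$ are reached with the same length.

We claim that $\mathcal X$ contains the cells of all but fewer than $\beta r$ arcs of $Q$. If $\xi$ is big, this follows from (Q) and $\xi\to\xi$. Otherwise $\xi$ is a typical arc, with its tail in some part $U'$. By (5.2), cheap arcs join that tail to at least $40m_0\beta r$ heads in $U'$. All but $ms$ of these heads lie in $\hat{\mathcal X}_0$. Since $\mathcal X$ is settled, $\hat{\mathcal X}$ misses fewer than $\beta r$ nodes of $U'$. All tails of $Q$ lie in $U'$, so the claim holds.

Every arc of $Q^+\cup Q^-$ has an end in $U$. The claim gives $\operatorname{vol}(U\cap\hat{\mathcal X})\ge\beta r$. Hence $\hat{\mathcal X}$ misses fewer than $\beta r$ nodes of $U$, which proves the lemma. ∎

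### 5.5 A Cheaper Tour

By Lemma 5.5, at least $4/5$ of the pairs in $Q^+\times Q^-$ reach each other. So for some $2\le j\le k\le2\ell$, the digraph $\mathcal N$ has $\Omega^*(r^k)$ closed walks of length $k$ whose first term is in $Q^+$ and whose $j$-th term is in $Q^-$.

We use a theorem of Erdős [7]: for fixed $k$, $z$ and $\varepsilon>0$, and for $|\mathcal N|$ large enough, every subset of $\mathcal N^k$ of density at least $\varepsilon$ contains a product of $k$ sets of size $z$. It gives disjoint sets $X_1,\dots,X_k$ of $10k$ arcs each, avoiding $e$, with $X_1\subseteq Q^+$ and $X_j\subseteq Q^-$, such that $\mathcal N$ joins every member of $X_i$ to every member of $X_{i+1}$, cyclically.

Apply Lemma 4.3(b). The new arcs at $u$ and $w$ cost at most $y(u)$ and $y(w)$, and there are at most $12\ell$ steps. An internal step costs zero. A step between two ordinary cells is cheap.

We replace the other steps by cheap arcs, one at a time, using Lemma 4.5. The cities of a deep arc are plain in $\sigma$. At every stage the current tour has at most $12\ell+2+7\cdot12\ell$ arcs outside $\sigma$. So at most $s$ cities are reserved or have ceased to be plain, and the definition of $\to$ supplies a cheap arc to which Lemma 4.5 applies.

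The final tour has cost at most
$$c(\sigma)-c(e)+y(u)+y(w)+12\ell\cdot\frac{\Delta}{30\ell}.$$
By (5.3) this is less than $c(\sigma)$, a contradiction. Therefore $r$ is bounded in terms of $K$.

### 5.6 Completion of the Proof

**Proof (of Theorem 5.1).** We now know that $r=O(1)$. Put into $Z$ every city with an end outside the blocks. This gives (a).

For $i\ne j$, use Lemma 4.4 to find an optimal tour with $O(1)$ external arcs through an arc of type $(i,j)$ and cost $g_{ij}$. Add to $Z$ the $O(1)$ cities that are reserved or not plain in this tour. By Lemma 4.5 and optimality, no non-loop arc of that type avoiding $Z$ is cheaper. This gives (c). Call the present set $Z_1$.

For each $v\in Z_1$ and each $i$ with $v\notin B_i$, do the same with a most expensive non-loop arc from $A_i$ to $v$, moving only its tail. This adds $O(1)$ more cities to $Z$.

Now let $u,u'\in A_i\setminus Z$. Then $c(u,v)=c(u',v)$ for every other city $v$, whether or not $v\in Z_1$. So $a_{uv}-a_{u'v}$ does not depend on $v$, and exchanging $u$ with $u'$ changes the value of no tour. This gives (b).

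For (d), suppose that $i_1,\dots,i_k$ is a cycle of types with $g=0$. Let $e$ be a non-loop arc of type $(i_1,i_j)$ with $j\ne1$, and take the tour through $e$ given by Lemma 4.4. Let $X_1,\dots,X_k$ be its sets of internal arcs in blocks $i_1,\dots,i_k$. By (5.1), each has at least $10k$ members. All arcs introduced by Lemma 4.3(b) cost zero, so optimality forces $c(e)=0$.

Any block of the cycle can serve as $i_1$. So the $k$ blocks merge into one free block without increasing the defect. This contradicts the minimality of $r\Lambda^m$. ∎

## 6 CD for Arbitrary TSP Facets

For a partition of $V$ into classes of sizes $n_1,\dots,n_t$, the *count vector* $X$ of a tour records its number $X_{ij}$ of edges between classes $i\le j$. By Euler's theorem, the count vectors are exactly the connected multigraphs on the classes with degrees $2n_i$, as in the many-visits TSP [5].

### 6.1 Twin Classes

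**Proof (of Theorem 3.1).** A non-negativity facet has two classes. For any other facet with CD at most $D$, apply Theorem 5.1 to the point of $F$ closest to $C$, using (2.1). This gives $t(F)\le m+|Z|$, which is bounded in terms of $D$.

For the converse, average a tight tour over all permutations within the twin classes. The result is a point $x\in F$. Since $t\ge2$, we have $X_{ii}\le n_i-1$ and $X_{ij}\le n_i+n_j$. Hence
$$\|x\|^2=\sum_{i<j}\frac{X_{ij}^2}{n_in_j}+\sum_{i:\,n_i\ge2}\frac{X_{ii}^2}{\binom{n_i}2}\le\sum_i\frac{2X_{ii}+\sum_{j\ne i}X_{ij}}{n_i}=2t.\tag{6.1}$$
Now use (2.1). ∎

### 6.2 Finitely Many Templates

**Proof (of Theorem 3.2).** By Theorem 3.1 we may fix $t=t(F)$. Averaging over the permutations within classes gives a defining inequality $a\cdot x\ge b$ whose coefficients depend only on the classes. We regard $a$ as a linear function of count vectors.

By Graver [11], there is a finite set $\mathcal G$, depending only on $t$, of integer vectors with all degrees zero, such that every integer vector with all degrees zero is a sum of members of $\mathcal G$ that agree with it in sign. For tight count vectors $X$ and $X'$, write $X'-X=\sum_gk_g\,g$ in this way.

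Suppose $k_g\ge2$. Then $X+g$ and $X'-g$ are non-negative, and their supports contain those of $X$ and $X'$ respectively. So both are count vectors. Their values sum to $2b$, so both are tight, and $g$ is a difference of tight count vectors.

It follows that the span of all such differences is spanned by sums of subsets of $\mathcal G$. Only finitely many subspaces arise in this way. Fix an integer basis of the orthogonal complement of each.

The vector $a$ lies in the relevant complement and is not constant on tours. So some basis vector $a^*$ is constant on $F$ but not on $\mathrm{TSP}(n)$. Since $F$ is a facet, $a^*$ or $-a^*$ defines it. These vectors form the list.

Finally, let $x\notin\mathrm{TSP}(n)$ satisfy the degree equations and $\|x-C\|\le D$. The segment from $C$ to $x$ leaves the polytope through a facet that $x$ violates, and this facet has CD at most $D$. ∎

### 6.3 Separation

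**Proof (of Theorem 3.3).** Let $x'$ be the given point, and put $P'(u,v)=x'_{uv}/2$. Let $F$ be a violated facet with CD at most $D$. Take its coefficients $a$ from Theorem 3.2, and take integer numbers $\lambda,\lambda'$ in Section 4. Let the blocks and $Z$ be given by Theorem 5.1 for the point of $F$ closest to $C$.

*The costs are bounded.* Compare the arc of $M$ leaving $u'$ with the arc from $u$ to the same head. This gives $\lambda_u-\lambda_{u'}\le2\|a\|_\infty$ unless $(u',u)\in M$. Passing through a third city gives the bound $4\|a\|_\infty$ in all cases. Comparing $(u,v)$ with the arc of $M$ entering $v$ now gives $c(u,v)\le6\|a\|_\infty$. By Lemma 4.4, optimal tours cost $O(1)$.

*The blocks are small cuts.* Since $x'$ violates $F$, we have $c\cdot P'=O(1)$. Costs are integers, so the arcs of positive cost have $P'$-weight $O(1)$. By Theorem 5.1(a) and (c), all but $O(1)$ of the external weight lies on types with $g_{ij}=0$. By (d) and Lemma 4.1, those types also have weight $O(1)$. So each $A_i\cup B_i$ is one side of a cut of weight $O(1)$, possibly trivial, in the bipartite graph on the ends with weights $P'$.

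*There are few small cuts.* Add an edge of weight one between the two ends of one city. Every nontrivial cut now has weight at least one. To see this, suppose both those ends lie on one side, and let $S$ be the set of cities with both ends on that side. Then $\emptyset\ne S\ne V$, and the cut has weight at least $x'(\delta(S))/2\ge1$.

For fixed $z$, a weighted graph has only polynomially many cuts of weight at most $z$ times the minimum [12]. Cuts can be listed in order of weight with polynomial delay [17]. So we can list all candidates for $A_1,\dots,A_m$ and $Z$ in polynomial time.

*Listing the inequalities.* For the correct candidate, the sets $A_i\setminus Z$ and the singletons of $Z$ refine the twin partition. For every candidate partition, try all templates with entries within the bound from Theorem 3.2. Compute each right-hand side by listing the polynomially many count vectors, and output the violated blow-ups. One of them defines $F$.

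For membership, first test the subtour polytope by a minimum cut computation, and then use the last paragraph of Section 6.2. ∎

## 7 EPR for Arbitrary TSP Facets

### 7.1 Comparison with CD

**Proof (of Theorem 3.4).** Let $x$ be the point of $F$ of least norm. Every tight tour $T$ satisfies $x\cdot T\ge\|x\|^2$.

A uniformly random tour contains any given $j$ edges with probability at most $(2\mathrm e/(n-1))^j\le(7/n)^j$. Also $n^z-1\le z\ln n+nz^2$ for $0\le z\le1$, by the power series. Since $\sum_e x_e=n$, expanding the product gives
$$\mathbb E\,n^{x\cdot T}=\mathbb E\prod_e\bigl(1+T_e(n^{x_e}-1)\bigr)\le\exp\Bigl(\frac7n\sum_e(n^{x_e}-1)\Bigr)\le n^7\mathrm e^{7\|x\|^2}.$$
Markov's inequality yields $\mathrm{EPR}(F)\le n^7(\mathrm e^7/n)^{\|x\|^2}$. By (2.1), $\|x\|^2\ge\mathrm{CD}(F)^2$. ∎

**Proof (of Theorem 3.5).** There are $n_1!\cdots n_t!$ permutations within the twin classes, and at most $2n$ of them fix a given tour. The orbit of one tight tour gives the lower bound.

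The upper bound is immediate for non-negativity facets. Otherwise let $x$ be the average of all tight tours. By (6.1) and convexity, $\|x\|^2\le2\varphi(D)$. Apply Theorem 5.1 to this point.

A uniformly random optimal directed tour has fewer than $r=O(1)$ external arcs on average. So at least half of these tours have at most $2r$ external arcs. Such a tour is determined by those arcs and by one bijection within each block. Hence their number is at most $n^{O(1)}\prod_i|A_i|!$. By Theorem 5.1(b), $\prod_i|A_i|!\le n^{|Z|}n_1!\cdots n_t!$. ∎

### 7.2 Facets of Inverse-Polynomial EPR

The logarithm in Theorem 3.6 was suggested by the bound of Asinowski, Keszegh and Miltzow [1] on reachable houses in Pareto optimal allocations. We give a direct argument.

**Proof (of Theorem 3.6).** By Theorem 3.4, CD is bounded in terms of $k$. By Theorem 3.1, the largest twin class $U$ has $\Omega(n)$ cities. By Theorem 3.5, $\binom n{|U|}\le n^{O(1)}$. Hence $W=V\setminus U$ has size bounded in terms of $k$.

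*Reduction to forests.* Take coefficients that depend only on the classes, and use the degree equations to make them zero on all edges meeting $U$. Write the result as $p\cdot x\le b$.

Since $|U|\ge|W|$, every linear forest on $W$ (a disjoint union of paths) is the part of some tour that lies inside $W$. An edge with $p_e<0$ would therefore lie in no tight tour, so $p\ge0$. The tight tours are those meeting the support of $p$ in a linear forest of maximum weight. Call such forests *best*. Every city of $W$ meets the support, since otherwise it would be a twin of the cities of $U$.

A fixed linear forest with $i$ edges and $z$ nontrivial paths lies in a fraction $(2^z+O(1/n))n^{-i}$ of all tours. Let $j$ be the least number of edges in a best forest. Then $\mathrm{EPR}(F)=(\alpha+O(1/n))n^{-j}$ for a bounded positive integer $\alpha$. For large $n$ this forces $j\le k$.

The facet is determined by the support and its best forests. So finitely many inequalities suffice, up to relabeling.

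*The size of $W$.* Let $R$ be the set of cities of a best forest with $j$ edges. Then $|R|\le2j$, and every support edge meets $R$.

In successive rounds, let each city of $R$ in turn pick an unpicked support neighbor outside $R$ joined to it by an edge of largest weight, if one remains. Every city of $W\setminus R$ is eventually picked. We may assume that $W\ne R$. Let the last pick be made by $v$, in round $h$.

Some tight tour joins $v$ to $U$, so $v$ has degree at most one in some best forest. Among these forests, choose one minimizing the sum, over its edges leaving $R$, of the round in which the outer city was picked. Let $u_i$ count the cities used by this forest that were picked in round $i$ or later.

The last pick of $v$ is used, since otherwise its edge to $v$ could be added. So $u_h\ge1$.

For $i\ge2$, the cities counted by $u_i$ have at least $u_i/2$ forest neighbors in $R$. Each such neighbor made a pick in round $i-1$ whose edge weighs at least as much as its forest edge to the counted city. That pick must be used, since otherwise exchanging the two edges would contradict our choice of forest. Hence $u_{i-1}\ge\frac32u_i$.

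Since $u_1\le2|R|\le4j$, we get $h\le1+\log_{3/2}(4j)$. The bound follows from $|W|\le(h+1)|R|$. ∎

**Proof (of Corollary 3.7).** The three displayed values are in [18]. By Theorem 3.6 with $k=3$, it remains to identify the facets with $j\le2$.

If a smallest best forest is a matching, it is the whole support, since any other edge could be added. Then all tight tours share an edge, and $F$ is a subtour facet on two cities.

Otherwise the forest is a path $u,v,w$, and $uw$ is the only possible support edge missing $v$. Take a best forest in which $v$ has degree at most one. Every support neighbor of $v$ is adjacent to $v$ in this forest or is the far end of its path. So $v$ has only two support neighbors, and the support lies in the triangle $uvw$. Every best forest then has two edges, and $F$ is the subtour facet of this triangle. ∎

## 8 Weak CD Does Not Suffice

The *weak* CD of [18] is the distance from $C$ to the affine hull of the facet. It equals the slack at $C$ divided by the norm of the coefficient vector, after projection parallel to the affine hull of $\mathrm{TSP}(n)$. Theorem 3.1 fails for this indicator.

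Let $|S|=\lfloor n/2\rfloor$, and let $T\subseteq\delta(S)$ be a matching of odd size $q\ge3$. The 2-matching inequality
$$x(\delta(S))-2x(T)\ge1-q$$
defines a facet [8]. For the subtour inequality of $S$, the slack and the projected norm are both $\Theta(n)$, and their ratio tends to $\sqrt2$. The teeth change each by $O(q)$. So weak CD tends to $\sqrt2$ whenever $q=o(n)$.

However, the $2q$ cities of $T$ lie in distinct twin classes. By Theorem 3.1, normal CD tends to infinity with $q$. The two versions of CD can therefore differ by an arbitrarily large factor on TSP facets.

## 9 Future Research

### 9.1 Growth Rates

Is $t(F)$ bounded by a polynomial in $\mathrm{CD}(F)$? Is the logarithm in Theorem 3.6 necessary?

### 9.2 The First Templates

Theorem 3.2 does not exhibit its list. A natural first step is to find the largest ball about $C$ in which the subtour relaxation is exact.

### 9.3 Other Polyhedra

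Our proof relies on the assignment relaxation and on relinking cycles. We do not know whether the spanning tree in hypergraph polytope of [18] has a similar structure theorem.

## 10 Conclusion

On the traveling salesman polytope, each indicator has a structural meaning. Bounded CD means that a facet distinguishes only boundedly many kinds of cities. Inverse-polynomial EPR means that it involves only boundedly many cities. In both cases the strong facets come from finitely many templates and can be separated in polynomial time, including those that have not yet been written down.

## References

1. Asinowski, A., Keszegh, B., Miltzow, T.: Counting houses of Pareto optimal matchings in the house allocation problem. arXiv:1401.5354
2. Barvinok, A., Blekherman, G.: Convex geometry of orbits. arXiv:math/0312268
3. Bondy, J.A., Chvátal, V.: A method in graph theory. Discrete Math. 15 (1976)
4. Carr, R.: Separation algorithms for classes of STSP inequalities arising from a new STSP relaxation. Math. Oper. Res. 29, 80–91 (2004)
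5. Cosmadakis, S.S., Papadimitriou, C.H.: The traveling salesman problem with many visits to few cities. SIAM J. Comput. 13 (1984)
6. Efron, B., Stein, C.: The jackknife estimate of variance. Ann. Statist. 9 (1981). For non-symmetric functions see Steele, J.M., Ann. Statist. 14 (1986)
7. Erdős, P.: On extremal problems of graphs and generalized graphs. Israel J. Math. 2 (1964)
8. Grötschel, M., Padberg, M.W.: On the symmetric travelling salesman problem I, II. Math. Program. 16 (1979)
9. Finet, Y., Drouin-Touchette, V.: Separating comb inequalities is NP-hard. arXiv:2610.09065
10. Goemans, M.X.: Worst-case comparison of valid inequalities for the TSP. Math. Program. 69, 335–349 (1995)
11. Graver, J.E.: On the foundations of linear and integer linear programming I. Math. Program. 9 (1975)
12. Karger, D.R., Stein, C.: A new approach to the minimum cut problem. J. ACM 43 (1996)
13. Karp, R.M., Papadimitriou, C.H.: On linear characterizations of combinatorial optimization problems. SIAM J. Comput. 11 (1982)
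14. Kelly, L., Kühn, D., Osthus, D.: A Dirac-type result on Hamilton cycles in oriented graphs. Combin. Probab. Comput. 17 (2008)
15. Kühn, D., Lo, A., Osthus, D., Staden, K.: The robust component structure of dense regular graphs and applications. arXiv:1401.0424
16. Naddef, D., Rinaldi, G.: The crown inequalities for the symmetric traveling salesman polytope. Math. Oper. Res. 17 (1992)
17. Vazirani, V.V., Yannakakis, M.: Suboptimal cuts: their enumeration, weight and number. In: ICALP (1992)
18. Warme, D.M.: Quantitative indicators for strength of inequalities with respect to a polyhedron, Part I: Theory. arXiv:2403.14522
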